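\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the convergence bounds for\\
noisy reversible jump Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Noisy reversible jump Markov chain Monte Carlo (RJMCMC) compares Gibbs random
field models by estimating the ratio of normalising constants in the acceptance
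probability. Bouranis, Friel and Maire bounded the total variation distance
between the noisy and the exact chain, uniformly in time, for an importance
sampling estimator and for a telescopic product estimator. A single elementary
proof of both bounds is given. The importance weights along the telescopic path
share a maximiser, so that their maxima telescope, and the noisy kernel
dominates a multiple of the exact kernel, so that the two chains retain a
common component. No perturbation theorem, ergodicity theorem or coupling is
used. The constants improve on the original ones, and their exponential growth
in the number of path steps is removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian model comparison requires the posterior probabilities of the competing
models. Reversible jump MCMC \citep{green} estimates them with one Markov chain
that moves across models. For Gibbs random fields (GRFs) this chain cannot be
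simulated, since its acceptance probability contains a ratio of intractable
normalising constants. Building on the exchange algorithm \citep{murray} and its
noisy version \citep{alquier}, \citet{bfm} replaced that ratio by an unbiased
estimate. They considered an importance sampling estimator (ISE) with $N$ draws
and a telescopic product estimator (TPE) with $L$ path points and $S$ draws per
step. Their main theoretical result, stated as Theorem~5 for the ISE and
Theorem~8 for the TPE, bounds the distance between the noisy and the exact chain
at all times.

The original proof follows \citet{alquier}. It derives uniform ergodicity from a
minorisation, estimates the distance between the two kernels, and combines these
through the perturbation theorem of \citet{mitrophanov}. Each estimator has its
own error lemma. For the TPE, a lemma of \citet{boland} expands the variance
into $2^{L-1}-1$ products and bounds every factor by a global constant, which
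makes the result exponential in $L$. We know of no other proof of the two
theorems. The shortest that we can assemble from the literature replaces the
ergodicity and perturbation theorems by a contraction argument, as in
\citet{johndrow} or \citet[Theorem~19.2.1]{rudolf}. That route still needs a
contraction estimate, the distance between the kernels and the variance lemma,
and its constant is still exponential in $L$.

This paper replaces those ingredients by two observations. First, the weights of
the TPE are, up to constants, positive powers of one likelihood ratio. They are
all largest at the same configuration, and there their product telescopes. Hence
the TPE obeys the same variance bound as the ISE and needs no separate theorem.
Second, the noisy kernel is at least $1-\eta$ times the exact kernel, where
$\eta$ is of order $S^{-1/2}$. Together with a minorisation, this gives by
induction a measure of mass close to one that lies below the laws of both
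chains. The proof uses nothing beyond the Jensen and Cauchy--Schwarz
inequalities. Several of its steps are familiar from other settings, and we
credit them in Section~\ref{sec:theory}.

The article is organised as follows. Section~\ref{sec:prelim} fixes the notation
and Section~\ref{sec:noisy} describes the noisy algorithm.
Section~\ref{sec:theory} states the main theorem, recovers the original bounds
from it and gives two extensions. Section~\ref{sec:discussion} contains closing
remarks. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian model comparison}

Let $y$ be an observed configuration in a finite set $\Y$. There are finitely
many models $\M_m$, each with a bounded Borel parameter set
$\Theta_m\subset\mathbb{R}^{d_m}$ and sufficient statistics
$s_m:\Y\to\mathbb{R}_+^{d_m}$. This is the setting of the theoretical analysis
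in \citet{bfm}. The state space $\X=\bigcup_m\{m\}\times\Theta_m$ carries
Lebesgue measure $\dd x$ on each component. For $x=(m,\theta)$ and $u\in\Y$, put
\[
q_x(u)=\exp\{\theta^\top s_m(u)\},\qquad
z_x=\sum_{u\in\Y}q_x(u),\qquad f_x(u)=\frac{q_x(u)}{z_x}.
\]
Given model probabilities $p(\M_m)$ and prior densities $p_m$ on $\Theta_m$, the
joint prior and posterior densities are
\begin{equation}\label{eq:posterior}
p(x)=p(\M_m)p_m(\theta),\qquad
\pi(x)=\frac{f_x(y)p(x)}{\int_\X f_{x'}(y)p(x')\,\dd x'}.
\end{equation}
The posterior measure is also denoted by $\pi$. For measures on $\X$ we write
$\mu\geq\nu$, and say that $\mu$ dominates $\nu$, if $\mu(B)\geq\nu(B)$ for
every Borel set $B$. The total variation distance is
$\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

\subsection{Reversible jump MCMC}

A move from $x=(m,\theta)$ to $x'=(m',\theta')$ is proposed with density
$\upsilon(x,x')$. It is accepted with probability $\alpha=\min\{1,\rho\}$, where
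\[
\rho(x,x')=\frac{\pi(x')\upsilon(x',x)}{\pi(x)\upsilon(x,x')}
=r(x,x')\frac{f_{x'}(y)}{f_x(y)},\qquad
r(x,x')=\frac{p(x')\upsilon(x',x)}{p(x)\upsilon(x,x')}.
\]
The exact transition kernel is therefore
\begin{equation}\label{eq:kernel}
P(x,\dd x')=\upsilon(x,x')\alpha(x,x')\,\dd x'
+\Bigl\{1-\int_\X\upsilon(x,x'')\alpha(x,x'')\,\dd x''\Bigr\}\delta_x(\dd x').
\end{equation}

\section{Noisy reversible jump MCMC}\label{sec:noisy}

The ratio $\rho$ contains the unknown factor $z_x/z_{x'}$. To estimate it, fix
$S\geq1$, $L\geq2$ and a grid $0=t_1<\dots<t_L=1$. Let
\[
q^{(j)}=q_x^{1-t_j}q_{x'}^{t_j},\qquad j=1,\dots,L,
\]
and let $f^{(j)}$ be $q^{(j)}$ normalised, so that $f^{(1)}=f_x$ and
$f^{(L)}=f_{x'}$. For nested models this is the linear path of \citet{bfm}
between the two parameter vectors, the shorter one being padded with zeros. At
each iteration, draw independent $Y_{j,b}\sim f^{(j+1)}$ for $1\leq j<L$ and
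$1\leq b\leq S$. The TPE is
\[
\prod_{j=1}^{L-1}\frac1S\sum_{b=1}^S
\frac{q^{(j)}(Y_{j,b})}{q^{(j+1)}(Y_{j,b})}=\frac{z_x}{z_{x'}}\,W,
\]
where
\begin{equation}\label{eq:W}
W=\prod_{j=1}^{L-1}\frac1S\sum_{b=1}^S w_j(Y_{j,b}),\qquad
w_j=\frac{f^{(j)}}{f^{(j+1)}}.
\end{equation}
The ISE is the case $L=2$, $S=N$. The noisy acceptance ratio is
$\hat\rho=\rho W$, and the noisy kernel $\hat P$ is given by \eqref{eq:kernel}
with $\alpha$ replaced by $\hat\alpha=\E\min\{1,\rho W\}$. Throughout, the
expectation $\E$ and the variance $\V$ refer to the auxiliary draws, with $x$
and $x'$ fixed.

\section{Theoretical guarantees for both estimators}\label{sec:theory}

We assume that there are constants $c_p,c_\upsilon,c_\M\geq1$ such that:
\begin{description}
\item[(A1)] $c_p^{-1}\leq p_m(\theta)\leq c_p$ for all $(m,\theta)\in\X$.
\item[(A2)] $c_\upsilon^{-1}\leq\upsilon(x,x')\leq c_\upsilon$ for all
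$x,x'\in\X$.
\item[(A3)] $p(\M_m)\geq c_\M^{-1}$ for all $m$.
\end{description}
These are the assumptions of \citet{bfm}; Remark~\ref{rem:constants} explains
how the constants correspond. With $\|\cdot\|_2$ the Euclidean norm, set
\[
K_m=\exp\Bigl\{\sup_{\theta\in\Theta_m}\|\theta\|_2\,
\max_{u\in\Y}\|s_m(u)\|_2\Bigr\},\qquad K=\max_m K_m.
\]
We begin with a variance bound that depends only on the two ends of the path.

\begin{lemma}\label{lem:variance}
Let $\Lambda=\max_{u\in\Y}f_x(u)/f_{x'}(u)$. For every grid, $\E W=1$ and
$\V[W]\leq(\Lambda-1)/S$.
\end{lemma}

The proof starts from the product formula for second moments \citep{goodman}.
Its convexity step amounts to comparing a product of sample means with a sample
mean of products, a comparison studied in general by \citet{kuntz}. The shared
maximiser is what removes $L$ from the bound.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), the following hold for every grid and every $S\geq1$.
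\begin{enumerate}
\item[(i)] For all $x,x'\in\X$,
\[
\E|\hat\rho-\rho|\leq\sqrt{\V[\hat\rho]}
\leq\frac{r(x,x')\,(K_mK_{m'})^{3/2}}{\sqrt S}.
\]
\item[(ii)] For all $x_0\in\X$ and $n\geq0$,
\[
\|\delta_{x_0}P^n-\delta_{x_0}\hat P^n\|
\leq\frac{c_pc_\upsilon K^{9/2}}{2\sqrt S}.
\]
\end{enumerate}
\end{theorem}

Part (ii) comes from two inequalities between measures,
\begin{equation}\label{eq:domination}
P(x,\cdot)\geq\varepsilon\pi,\qquad
\hat P(x,\cdot)\geq(1-\eta)P(x,\cdot)\qquad(x\in\X),
\end{equation}
in which
\[
\varepsilon=\frac{1}{c_pc_\upsilon K^3},\qquad
\eta=\sup_{x,x'}\E\max\{1-W,0\}.
\]
The first is obtained as for the independence sampler \citep{mengersen}. The
second combines Jensen's inequality, as applied to the exchange algorithm in
\citet[Lemma~1]{wang}, with an elementary inequality familiar from
pseudo-marginal methods \citep{andrieu}. A related relative bound on acceptance
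probabilities is Lemma~14 of \citet{medina}, and \citet[Theorem~4]{wang} uses
domination between kernels to transfer ergodicity. Splitting off
$\varepsilon\pi$ is Doeblin's device \citep[see][]{roberts}. The resulting bound
$\eta/\varepsilon$ has the usual form of a one-step error divided by a mixing
rate. Our induction is a counterpart, without couplings, of the arguments of
\citet{johndrow} and \citet{rudolf}.

We now check that Theorem~\ref{thm:main} contains the original results, including
their explicit constants. Put $C=c_p^2c_\M^2c_\upsilon^2$ and
\[
\D(a)=Ca\Bigl(\phi+\frac{2\xi^\phi}{1-\xi}\Bigr),\qquad
\xi=1-\frac{1}{Cc_\upsilon a},\qquad
\phi=\Bigl\lceil\frac{\log(1/2)}{\log\xi}\Bigr\rceil,
\]
where, as in the original, the constants are taken so that $\xi>0$. In this
notation the constants of \citet{bfm} are $\D_{IS}=\D(K^4)$ and
$\D_{TP}=\D(K^{L+1})$. Their error bounds $\gamma_{IS}$ and $\gamma_{TP}$ for
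$\E|\hat\rho-\rho|$ are, by definition, $\sqrt{\V[\hat\rho]}$ for the respective
estimator.

\begin{corollary}[Theorems 5 and 8 in \citealp{bfm}]\label{cor:original}
Assume (A1)--(A3). For the ISE,
\[
\gamma_{IS}(x,x')\leq\frac{C(K_mK_{m'})^2}{\sqrt N},\qquad
\|\delta_{x_0}P^n-\delta_{x_0}\hat P^n\|\leq\frac{\D_{IS}}{\sqrt N}.
\]
For the TPE, with $g=\{(1+1/S)^{L-1}-1\}^{1/2}$,
\[
\gamma_{TP}(x,x')\leq C(K_mK_{m'})^{(L+1)/2}g,\qquad
\|\delta_{x_0}P^n-\delta_{x_0}\hat P^n\|\leq\D_{TP}\,g.
\]
\end{corollary}

The last inequality is the form reached in the appendix of \citet{bfm}. The
statement of their Theorem~8 has a further factor
$(K_mK_{m'})^{(L-1)/2}\geq1$, so it follows as well.

\begin{remark}\label{rem:constants}
The original constants need two clarifications. First, they are indexed by the
two ends of a move. The distance between the chains has no such indices, so we
take the largest value of each constant. The indexed bounds on $\gamma_{IS}$ and
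$\gamma_{TP}$ follow in the same way as Corollary~\ref{cor:original}, because
part (i) retains $r(x,x')$. Second, the original (A3) reads
$0<p(\M_m)\leq c_{\M_m}\leq1$. For finitely many models this is the same
hypothesis as ours, but its constant has to be replaced by one that bounds
$1/p(\M_m)$, since $\sqrt{\V[\hat\rho]}$ is proportional to
$p(\M_{m'})/p(\M_m)$. Part (ii) does not involve this constant.
\end{remark}

We close the section with two extensions, neither of which is needed above. The
first quantifies the gain from refining the path.

\begin{proposition}\label{prop:mesh}
Let $\Delta=\max_j(t_{j+1}-t_j)$. Both bounds of Theorem~\ref{thm:main} remain
valid when multiplied by $(3\Delta\log K)^{1/2}$. In particular, for equal
spacing they are of order $\{(L-1)S\}^{-1/2}$.
\end{proposition}

This finite-sample rate agrees with the approximate variance calculations of
\citet{neal} and \citet{everitt}. The second extension concerns random walk
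jumps, which keep the parameters common to the two models. Such a proposal has a
density only in the coordinates that are redrawn, and the one-step minorisation
used here and in the original proof need not hold.

\begin{proposition}\label{prop:rw}
Suppose that model $m'$ is proposed from model $m$ with probability at least
$\omega>0$, for all $m,m'$, and that all proposals lie in $\X$. Suppose that a
within-model move redraws all coordinates, while a between-model move redraws
only those absent from the current model. Let $\upsilon$ be the joint density of
the proposed model and the redrawn coordinates, and require (A2) only for moves
of this form. Under (A1) and (A3), part (i) of Theorem~\ref{thm:main} holds for
these moves, and part (ii) holds with its bound multiplied by $2CK^3/\omega$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

We have derived both convergence theorems for noisy RJMCMC from one variance
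bound and the inequalities \eqref{eq:domination}. The shorter proof also affects
how the theory guides tuning. The original TPE bound deteriorates as the path is
refined, which led \citet{bfm} to recommend that $S$ grow faster than $L$.
Theorem~\ref{thm:main} requires no relation between the two. For equal spacing,
Proposition~\ref{prop:mesh} shows that the error tends to zero whenever the
total number of draws tends to infinity.

The limitations of the original setting remain. The parameter sets are bounded,
the auxiliary draws are exact and independent, and $K$ is very large for
realistic networks. The bounds therefore describe rates, and they are unlikely
to give practical sample sizes.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Each $w_j$ is proportional to $(f_x/f_{x'})^{t_{j+1}-t_j}$, so all the weights
attain their maxima $w_j^*$ at a maximiser $u^*$ of $f_x/f_{x'}$. Hence
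$\prod_jw_j^*=f^{(1)}(u^*)/f^{(L)}(u^*)=\Lambda$. Under $f^{(j+1)}$ the weight
$w_j$ has mean one, and $w_j^2\leq w_j^*w_j$ shows that its variance satisfies
$\sigma_j^2\leq w_j^*-1$. The polynomial $h(t)=\prod_j\{1+t(w_j^*-1)\}$ has
non-negative coefficients, so it is convex on $[0,1]$, with $h(0)=1$ and
$h(1)=\Lambda$. By independence in \eqref{eq:W}, $\E W=1$ and
\[
\E W^2=\prod_{j=1}^{L-1}\Bigl(1+\frac{\sigma_j^2}{S}\Bigr)
\leq h(1/S)\leq1+\frac{\Lambda-1}{S}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statistics have non-negative entries, so
$\|s_m(u)-s_m(u')\|_2\leq\sqrt2\max_{\Y}\|s_m\|_2$ for all $u,u'\in\Y$. Since
$\sqrt2<3/2$, the Cauchy--Schwarz inequality gives
$f_x(u)/f_x(u')\leq K_m^{3/2}$, and so
\begin{equation}\label{eq:cross}
\frac{f_x(u)}{f_{x'}(u)}\,\frac{f_{x'}(u')}{f_x(u')}\leq(K_mK_{m'})^{3/2}.
\end{equation}

(i) By Lemma~\ref{lem:variance}, $\hat\rho=\rho W$ has mean $\rho$ and standard
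deviation at most $\rho\Lambda/\sqrt S$. Taking $u=u^*$ and $u'=y$ in
\eqref{eq:cross} gives $\rho\Lambda\leq r(x,x')(K_mK_{m'})^{3/2}$.

(ii) Multiplying \eqref{eq:cross} by $f_x(u')$ and summing over $u'$ gives
$f_x\leq K^3f_{x'}$. Thus $\Lambda\leq K^3$ and, by \eqref{eq:posterior},
$\pi(x)\leq c_pK^3$. As $W\geq0$ has mean one, we have $\eta\leq1$ and
\begin{equation}\label{eq:eta}
\eta=\frac12\sup_{x,x'}\E|W-1|\leq\frac{K^{3/2}}{2\sqrt S}
\end{equation}
by Lemma~\ref{lem:variance}. The first inequality in \eqref{eq:domination}
follows from
\begin{equation}\label{eq:minor}
\upsilon(x,x')\alpha(x,x')
=\pi(x')\min\Bigl\{\frac{\upsilon(x,x')}{\pi(x')},
\frac{\upsilon(x',x)}{\pi(x)}\Bigr\}\geq\varepsilon\pi(x').
\end{equation}
For the second, $\min\{1,\rho W\}\geq\min\{1,\rho\}\min\{1,W\}$ gives
$\hat\alpha\geq(1-\eta)\alpha$, which handles the first term of
\eqref{eq:kernel}. Jensen's inequality gives $\hat\alpha\leq\alpha$, so the
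second term of \eqref{eq:kernel} is at least as large for $\hat P$ as for $P$.

We claim that $\delta_{x_0}P^n$ and $\delta_{x_0}\hat P^n$ both dominate a
measure $\lambda_n$ of mass at least $1-\eta/\varepsilon$. Take
$\lambda_0=\delta_{x_0}$ and suppose that the claim holds for $n$. By
\eqref{eq:domination}, the kernel $R(x,\cdot)=P(x,\cdot)-\varepsilon\pi$ is
non-negative with mass $1-\varepsilon$, and for any probability measure
$\mu\geq\lambda_n$ both $\mu P$ and $\mu\hat P$ dominate
\[
(1-\eta)\mu P=(1-\eta)(\varepsilon\pi+\mu R)
\geq(1-\eta)(\varepsilon\pi+\lambda_nR)=:\lambda_{n+1}.
\]
The mass of $\varepsilon\pi+\lambda_nR$ is at most one, so the factor $1-\eta$
removes at most $\eta$ of it. Therefore
\[
\lambda_{n+1}(\X)\geq\varepsilon+(1-\varepsilon)(1-\eta/\varepsilon)-\eta
=1-\eta/\varepsilon,
\]
which proves the claim. Both laws consequently give each Borel set $B$ a
probability between $\lambda_n(B)$ and $\lambda_n(B)+\eta/\varepsilon$. Their
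distance is at most $\eta/\varepsilon$, and \eqref{eq:eta} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
We have $r\leq C$, $K_m\geq1$, $(L+1)/2\geq3/2$ and $g\geq S^{-1/2}$, so part
(i) gives the bounds on $\gamma_{IS}$ and $\gamma_{TP}$. Next,
\[
\phi+\frac{2\xi^\phi}{1-\xi}\geq\sum_{k\geq0}\xi^k=Cc_\upsilon a.
\]
Hence $\D(a)\geq C^2c_\upsilon a^2\geq c_pc_\upsilon K^6$ whenever $a\geq K^3$.
This applies to both $\D_{IS}$ and $\D_{TP}$, so part (ii) gives the other two
bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mesh}]
By \eqref{eq:cross}, any two values of $w_j$ have ratio at most $K^{3\Delta}$.
Since $w_j^*\geq1$, it follows that $w_j\geq\ell:=K^{-3\Delta}$. Taking the
expectation of $(w_j^*-w_j)(w_j-\ell)\geq0$ under $f^{(j+1)}$ gives
$\sigma_j^2\leq(1-\ell)(w_j^*-1)$, which is the inequality of \citet{bhatia}. In
the proof of Lemma~\ref{lem:variance} we may therefore replace $h(1/S)$ by
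$h((1-\ell)/S)$. This multiplies the variance bound by
$1-\ell\leq3\Delta\log K$, and both bounds of Theorem~\ref{thm:main} by the
square root of that factor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rw}]
The integrals in \eqref{eq:kernel} now run over the proposed model and the
redrawn coordinates. The proofs of part (i), of \eqref{eq:eta} and of
$\hat P\geq(1-\eta)P$ are unchanged. Write $\X_m=\{m\}\times\Theta_m$. Since
$\rho\geq1/(CK^3)$, we have $P(x,\X_m)\geq\omega/(CK^3)$ for every $x\in\X$ and
every $m$. For $x\in\X_m$, applying \eqref{eq:minor} to within-model moves gives
$P(x,B)\geq\varepsilon\pi(B\cap\X_m)$. Summing over the model occupied after one
step, we obtain
\[
P^2(x,\cdot)\geq\varepsilon'\pi,\qquad
\varepsilon'=\frac{\varepsilon\omega}{CK^3}.
\]
Also $\hat P^2\geq(1-\eta')P^2$, where $\eta'=1-(1-\eta)^2\in[\eta,2\eta]$. The
induction in the proof of Theorem~\ref{thm:main} now runs from $n$ to $n+2$ with
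$\varepsilon'$ and $\eta'$, starting from $\lambda_0=\delta_{x_0}$ and
$\lambda_1=(1-\eta)\delta_{x_0}P$. It bounds the distance by
$\eta'/\varepsilon'\leq(2CK^3/\omega)\,\eta/\varepsilon$.
\end{proof}

\end{document}
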